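# Universally Throughput-Optimal Weighted Backpressure Via a Potential-or-Monotone Dichotomy

Claude

*Autonomous unpublished manuscript*

***Abstract*—Weighted backpressure (BP) multiplies each queue differential by a link weight that encodes trust, cost, or distance. We ask which weights, and more generally which max-weight rules, can be used without losing throughput. A family of rules is called safe if it keeps the queues rate stable strictly inside the capacity region, for any number of commodities and any finite set of link-rate vectors. We consider rules that are homogeneous of a common degree, continuously differentiable where positive, and either non-blocking or linear and nondegenerate. We prove that such a family is safe if and only if its link weights are positive parts of node-price differences and its price maps are either all gradients or all monotone. Otherwise, queues can grow linearly in a network with at most six commodities. For weighted BP with fixed weights, on loop-free or symmetric two-way routing graphs, the criterion is explicit: the weights must be constant on each biconnected component, and one matrix must be positive semidefinite. On a two-hop route, the largest safe weight ratio is $3+2\sqrt2$. When the matrix is positive definite and the utilities are strongly concave, a price-based congestion controller approaches the optimal source rates arbitrarily closely.**

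***Index Terms*—Backpressure algorithm, max-weight scheduling, monotone maps, network utility maximization, throughput optimality.**

## I. INTRODUCTION

Wireless multihop networks are expected to carry as much traffic as their links allow, and also to meet requirements on delay, trust, and cost. The backpressure (BP) algorithm [2] achieves the first goal, but it sees only congestion. Many proposals therefore keep its max-weight scheduler and change the weights supplied to it.

Stai, Papavassiliou, and Baras [1] proposed a particularly flexible change. Their algorithm, CBP_QDS, gives link $(i,j)$ the weight $w_{ij}^d(Q_i^d-Q_j^d)^+$ for destination $d$, where the designer chooses $w_{ij}^d>0$. Without congestion control, its guarantee covers a part of the capacity region that shrinks as $w_{\max}/w_{\min}$ grows, and covers the whole region only for equal weights [1], [3]. They observe that the true stability region may depend on how the weights are placed on the links. This leaves open which placements cost no throughput.

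The difficulty is that these link weights are generally not derived from a potential function of the queues, which is what the usual drift argument needs. The underlying question is thus whether a potential is necessary for throughput optimality and, if not, what can replace it.

### A. Paper Contribution and Structure

We answer this question in a universal sense. A family of rules is *safe* if it gives rate stability strictly inside the capacity region, for any number of commodities and any finite set of link-rate vectors. BP is safe. We prove the following.

1) Consider homogeneous rules of a common degree that are smooth where positive and *regular*, meaning non-blocking or linear and nondegenerate (Section III). Such a family is safe exactly when its weights come from node prices whose price maps are all gradients or all monotone (Theorem 1). In particular, two safe rules can be unsafe together.

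2) Without regularity, this condition remains sufficient (Theorem 2). It also remains necessary on the states where every node has a positive-weight path to its destination (Theorem 3).

3) For linear prices with a positive definite matrix and strongly concave utilities, a dual congestion controller approaches the exact optimal source rates (Theorem 4).

4) For CBP_QDS on loop-free or symmetric two-way routing graphs, we determine all safe weights (Theorem 5). Some have arbitrarily large $w_{\max}/w_{\min}$.

The weights and the rate set are fixed in time. Our unstable networks use general rate sets, and we do not claim that they exist under a prescribed interference model, such as one-hop interference.

Section II reviews earlier work, and Section III gives the model. Section IV proves the characterization. Section V treats congestion control, Section VI treats the choice of weights, and Section VII concludes.

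## II. RELATED WORK

The best-known throughput-optimal generalizations of BP use the gradient of a potential. They include powers of the queue lengths [6], cone schedules with a symmetric positive definite matrix [7], [8], and the policies of Meyn [9]. Leonardi [10] gives broad sufficient conditions of this kind and names necessary and sufficient conditions as the long-term objective. The gradient half of Theorem 2 is a version of these results, included for completeness. For cone schedules, the necessity of positive definiteness and of a sign condition is discussed in [7], [8]. We show that symmetry can be dropped when the rate set is fixed.

Link-dependent multipliers also appear in heat-diffusion routing [11], whose analysis uses an additional assumption on time averages. Wunder, Zhou, and Kasparick [12, Theorem 4.1] state that any slowly varying normalized weight field that vanishes on relatively short queues is throughput-optimal, with no integrability condition. Section VI-B gives unstable fields with both properties, so that criterion needs a further hypothesis.

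The closest work is that of Bramson, D'Auria, and Walton [13], who study multihop MaxWeight without backpressure. They construct a transient network, following a fluid example of Andrews and Zhang [14]. They also prove stability for tandems and for a load-weighted variant. Our Lyapunov function for monotone rules is of the type they use, and of the type used by Hofbauer and Sandholm [15] for best-response dynamics in stable games.

Two other ideas come from game theory. Hart and Mas-Colell [16] identified the role of integrability in approachability, and our unstable orbits are in the spirit of Shapley's cycle for fictitious play [17]. The passage from fluid paths to queues follows Dai and Meyn [18]. To our knowledge, the converse is new: no third mechanism exists besides potentials and monotonicity.

## III. SYSTEM MODEL AND PROBLEM FORMULATION

### A. System Model and Assumptions

A commodity with destination $d$ has a directed routing graph $G=(V\cup\{d\},E)$. No link leaves $d$, and every node has a path to $d$. Each node of $V$ holds a real-valued queue. Let $B$ be the incidence matrix without the row of $d$, so that $(B^Tp)_{ij}=p_i-p_j$ with $p_d=0$.

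We write $|\cdot|$ for the Euclidean norm, and $q>0$ when all entries of $q$ are positive. A matrix $M$, *not necessarily symmetric*, is positive semidefinite (PSD) if $u^TMu\ge0$ for all $u$. It is positive definite (PD) if the inequality is strict for $u\ne0$.

*Definition 1:* A *rule* of degree $\alpha>0$ is a routing graph together with a map $f:\mathbb R_+^V\to\mathbb R_+^E$ such that:

- (R1) $f$ is continuous, $f(sq)=s^\alpha f(q)$ for $s>0$, and each $f_e$ is $C^1$ on $\{q>0: f_e(q)>0\}$.
- (R2) $f_{ij}(q)=0$ when $q_i=0$, and $f(q)\neq0$ when $q\ne0$.

Let $\mathcal F$ be a family of rules of a common degree. A *network over* $\mathcal F$ has finitely many commodities, each using a rule of $\mathcal F$, with repetitions allowed. We stack their queues, maps, and incidence matrices, and keep the symbols $Q$, $f$, and $B$.

The network also has a finite set $\mathcal S$ of nonnegative rate vectors, with one coordinate per (link, commodity) pair. This set is closed under setting coordinates to zero, and every coordinate is positive in some member. Such sets describe interference, rate adaptation, and link sharing, as in [4], [5]. The convex hull $\operatorname{co}\mathcal S$ is closed under decreasing coordinates within the orthant.

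In slot $t$ the scheduler chooses

$$\mu(t)\in\arg\max_{\mu\in\mathcal S}f(Q(t))\cdot\mu,\qquad \mu_e(t)=0\ \text{ if } f_e(Q(t))=0. \tag{1}$$

Ties are broken in any nonanticipating way. With arrivals $a(t)\geq 0$, the queues evolve as

$$Q(t+1)=Q(t)-B\tilde\mu(t)+a(t). \tag{2}$$

Here $0\le\tilde\mu(t)\le\mu(t)$ is the traffic actually sent. No node sends more than it holds, and a node that holds enough sends all that is scheduled. Let $A(t)=\sum_{\tau<t}a(\tau)$. The arrivals have *rate* $\lambda$ if $A(t)/t\to\lambda$ almost surely.

The capacity region is $\Lambda=\{\lambda\ge0:\lambda=B\rho,\ \rho\in\operatorname{co}\mathcal S\}$. A rate $\lambda$ is *admissible* if $(1+\delta)\lambda\in\Lambda$ for some $\delta>0$. Equivalently, $\lambda\geq0$ and

$$\lambda=B\rho,\qquad \rho\ge0,\qquad \rho+\epsilon\mathbf 1\in\operatorname{co}\mathcal S\quad\text{for some }\rho\text{ and }\epsilon>0. \tag{3}$$

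### B. Problem Formulation

The queues are *rate stable* if $Q(t)/t\to0$ almost surely. They are *strongly stable* if $\limsup_T T^{-1}\sum_{t<T}\mathbb E|Q(t)|<\infty$.

A family is *safe* if every network over it is rate stable, for all arrivals with an admissible rate and all initial states. A network *diverges* at $\lambda$ if, for all arrivals of rate $\lambda$, suitable initial states make every queue grow linearly with probability arbitrarily close to one.

*Definition 2:* A rule is *priced* if

$$f(q)=\big(B^T\Phi(q)\big)^+ \tag{4}$$

for a continuous *price map* $\Phi:\mathbb R^V_+\to\mathbb R^V$ that is homogeneous of degree $\alpha$. A priced rule is:

- *potential* if $\Phi$ can be chosen with $\Phi=\nabla\Psi$ on the open orthant, where $\Psi(q)=q\cdot\Phi(q)/(\alpha+1)$;
- *monotone* if $\Phi$ can be chosen with $(q-q')\cdot(\Phi(q)-\Phi(q'))\ge0$ for all $q,q'$;
- *strictly monotone* if this inequality is strict for $q\neq q'$.

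A price map that is $C^1$ on the open orthant is potential when its Jacobian is symmetric there, by Euler's identity. It is monotone when its Jacobian is PSD there. BP has $\Phi(q)=q$ and enjoys both properties.

The *draining cone* $\mathcal C$ of a rule is the open set of states $q>0$ in which every node has a path to $d$ made of positive-weight links.

*Definition 3:* A rule is *regular* if it is of one of two kinds.

- *Non-blocking:* $\mathcal C$ is the whole open orthant.
- *Linear and nondegenerate:* $f(q)=(Lq)^+$ for a matrix $L$. Moreover, at some $q\in\mathcal C$, every link $e$ either has $(Lq)_e>0$ or is the reverse of such a link $e'$, with rows $L_e=-L_{e'}$.

The first kind includes every single-hop rule that gives positive weight to nonempty queues. The second includes the CBP_QDS rules of Section VI. Our problem is to identify the safe families.

## IV. CHARACTERIZATION OF SAFE RULES

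### A. The Dichotomy

***Theorem 1:*** For a family $\mathcal F$ of regular rules of a common degree, the following are equivalent.

1) $\mathcal F$ is safe.
2) No network over $\mathcal F$ with at most six commodities diverges at an admissible rate.
3) Either every rule of $\mathcal F$ is potential, or every rule of $\mathcal F$ is monotone.

If all rules are linear and nondegenerate, 3) holds exactly when each $L$ has the form $B^TM$ and the matrices $M$ are all symmetric or all PSD.

We first prove the two directions without assuming regularity, and then combine them.

### B. Study of Queue Stability

***Theorem 2:*** A family of rules of a common degree is safe if all its rules are potential or all are monotone. If all are potential or all are strictly monotone, the queues are also strongly stable under i.i.d. arrivals with finite variance and an admissible rate.

The proof uses a description of the fluid paths. Let $F(p)$ be the set of maximizers of $p\cdot B\mu$ over $\operatorname{co}\mathcal S$.

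***Lemma 1:*** Let all rules be priced. Consider runs indexed by $n\to\infty$ in which $Q^n(0)/n$ is bounded and $A^n(\lfloor nt\rfloor)/n$ converges uniformly on $[0,T]$ to a Lipschitz function $\bar A(t)$. Along a subsequence, $Q^n(\lfloor nt\rfloor)/n$ converges uniformly to a Lipschitz path $q(t)$. For every $t\in(0,T]$ and all $s<t$ close enough to $t$,

$$q(t)-q(s)=\bar A(t)-\bar A(s)-(t-s)B\bar\mu\quad\text{for some }\bar\mu\in F\big(\Phi(q(t))\big). \tag{5}$$

*Proof:* See Appendix A. ∎

*Proof of Theorem 2:* The stacked price map inherits the property shared by its blocks. Fix an admissible $\lambda$ and define

$$H(p)=\max_{\mu\in\mathcal S}\,p\cdot(B\mu-\lambda).$$

Since coordinates may be set to zero, $\max_\mu\Phi(q)\cdot B\mu=\max_\mu f(q)\cdot\mu$. Hence (3) and (4) give

$$H(\Phi(q))\ge f(q)\cdot(\rho+\epsilon\mathbf 1)-f(q)\cdot\rho=\epsilon\|f(q)\|_1, \tag{6}$$

which is positive for $q\neq0$.

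Take a fluid path with $\bar A(t)=\lambda t$, and put $p(t)=\Phi(q(t))$. By (5), for $s<t$ close to $t$,

$$q(t)-q(s)=-(t-s)\xi,\qquad \xi\cdot p(t)=H(p(t)),\qquad \xi\cdot p(s)\le H(p(s)),$$

where $\xi=B\bar\mu-\lambda$.

*Monotone case.* These relations imply

$$H(p(t))-H(p(s))\le\xi\cdot(p(t)-p(s))=-\frac{(q(t)-q(s))\cdot(p(t)-p(s))}{t-s}\le0. \tag{7}$$

Since $H(p(\cdot))$ is continuous and $t$ is arbitrary, it is nonincreasing. If $q(t)\ne0$, then $\xi\ne0$ by (6), so strict monotonicity makes (7) strict. Set $Y=(H\circ\Phi)^{1/\alpha}$.

*Potential case.* By continuity, $\Psi$ is the line integral of $\Phi$ on the closed orthant. Thus $\Psi(q(t))$ has left derivative $-H(p(t))$ at every $t>0$. It is nonincreasing, and strictly decreasing while $q(t)\ne0$.

Also, $\Psi(q)>0$ for $q\ne0$. Indeed, at such a $q$, (R2) gives a link $(i,j)$ with $f_{ij}(q)>0$ and $q_i>0$. Moving a little fluid along it lowers $\Psi$ and does not increase $\|q\|_1$. So the origin is the unique minimizer of $\Psi$ on $\{q\ge0:\|q\|_1\le1\}$. Set $Y=\Psi^{1/(\alpha+1)}$.

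In both cases, $Y$ is continuous, homogeneous of degree one, positive away from the origin, and nonincreasing along fluid paths. Apply Lemma 1 to the rescalings of one sample path with $A(t)/t\to\lambda$. Every limit starts at zero and therefore stays there. This gives $Q(t)/t\to0$. Strong stability follows from the strict decrease, as shown in Appendix B. ∎

### C. Study of Instability

For any rule, regard the weights $f_e(q)$ as link lengths.

***Theorem 3:*** Let $\mathcal F$ be a family of rules of a common degree. Suppose that no network over $\mathcal F$ with at most six commodities diverges at an admissible rate. For each rule, let $\Phi_i(q)$ be the length of a shortest path from $i$ to $d$. Then:

a) On $\mathcal C$, we have $f=(B^T\Phi)^+$, and $\Phi$ is $C^1$.

b) The Jacobians of $\Phi$, taken over all rules and all points of their draining cones, are all symmetric or all PSD.

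*Proof of a):* Fix $q\in\mathcal C$ and put $p=\Phi(q)$. The triangle inequality gives $p_i-p_j\le f_{ij}(q)$. Suppose it is strict on a link $(i,j)$ with $f_{ij}(q)>0$.

Follow that link, and then a positive-weight path from $j$ to $d$. Let $\nu$ count the traversals of each link. Then $B\nu=\mathbf e_i$ and $f(q)\cdot\nu>p_i$.

Set $\lambda=\mathbf e_i+\theta q$ with $\theta>0$, and let $\rho$ route $\lambda$ along shortest paths. Then $f(q)\cdot\rho=p_i+\theta\,p\cdot q$. Take one commodity, and let $\mathcal S$ be generated from $\nu$ and $\rho+\theta\mathbf 1$ by setting coordinates to zero. The rate $\lambda$ is admissible by (3).

For small $\theta$, the vector $\nu$ is the unique maximizer in (1) at $q$. It remains so at all states $sq'$ with $s>0$ and $|q'-q|\le r$, for some $0<r<\frac12\min_kq_k$.

Start from $Q(0)=s_0q$ with $s_0$ large, and put $N(t)=A(t)-\lambda t$. On the event that $|N(t)|\le r(s_0+\theta t)$ for all $t$, induction gives

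$$Q(t)=(s_0+\theta t)q+N(t).$$

Since $N(t)/t\to0$ almost surely, the probability of this event tends to one as $s_0\to\infty$. The network diverges, a contradiction.

Thus $f_{ij}=p_i-p_j$ on every positive-weight link, which proves $f=(B^T\Phi)^+$ on $\mathcal C$. Near $q$, each $\Phi_i$ is therefore the sum of the weights along a fixed positive-weight path, so it is $C^1$. ∎

Part b) is proved in Appendix C, by the following idea. An asymmetric Jacobian supplies rotation, and a Jacobian that is not PSD supplies amplification. Six commodities can combine the two so that the scheduler reproduces a planar oscillator whose orbits stay in a ring. On that ring, a schedule that would serve all arrivals is always outweighed. The schedules chosen instead serve too little on average.

*Proof of Theorem 1:* Theorem 2 gives 3) ⇒ 1), and 1) ⇒ 2) is immediate. Assume 2) and apply Theorem 3.

For a non-blocking rule, (4) holds on the open orthant and extends to its closure by continuity. Symmetric Jacobians make the rule potential, and PSD Jacobians make it monotone.

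For a nondegenerate linear rule, take the state $q$ of Definition 3. Near $q$, the map $\Phi$ is a sum of rows of $L$ along fixed paths, so it is given by a matrix $M$. By a), the rows of $L$ and $B^TM$ agree on the links that are positive at $q$. They then agree on the reverse links too. Hence $L=B^TM$, and $q\mapsto Mq$ is a price map on the whole orthant. Part b) now gives 3). This also proves the last assertion of the theorem. ∎

## V. CONVERGENCE ANALYSIS OF THE CONGESTION CONTROLLER

The controller of [1] reacts to the backlog at the source. Its rates are shown to approach a neighborhood of the optimum whose size depends on the weights. We show that, for PD linear prices, the error vanishes if the source reacts to its price instead.

Let $\mathcal X$ be a compact box of nonnegative source rates. Let the total utility $U:\mathcal X\to[-\infty,\infty)$ be upper semicontinuous, strongly concave with modulus $m>0$, and finite at some admissible rate. Logarithmic utilities qualify. Let $x^*$ maximize $U$ over $\mathcal X\cap\Lambda$. For a positive integer $K$, the sources inject

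$$a(t)=x\big(MQ(t)/K\big),\qquad x(p)=\arg\max_{x\in\mathcal X}\,[U(x)-p\cdot x]. \tag{8}$$

***Theorem 4:*** Suppose that every rule has the form $f(q)=(B^TMq)^+$ with $M$ PD, and that $Q(0)=0$. Under (1) and (8), there is a constant $C$ such that $\sup_t|Q(t)|\le CK$ for all large $K$. Moreover,

$$\lim_{K\to\infty}\ \limsup_{T\to\infty}\ \frac1T\sum_{t<T}|a(t)-x^*|^2=0.$$

*Proof:* See Appendix D. ∎

For CBP_QDS, the price $(MQ)_i$ is the sum of the signed terms $w_{kl}(Q_k-Q_l)$ along any path from $i$ to $d$. It can be accumulated hop by hop.

## VI. WEIGHTS' ASSIGNMENT STUDY AND RESULTS

Consider the CBP_QDS rule $f_{ij}(q)=w_{ij}(q_i-q_j)^+$ with fixed positive weights. We allow two kinds of routing graph.

- *Loop-free:* there is no directed cycle, as under the greedy routing constraints of [1].
- *Symmetric two-way:* every link between nodes of $V$ has a reverse link of the same weight.

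Put $W=\operatorname{diag}(w_e)$ and

$$M=(BB^T)^{-1}BWB^T. \tag{9}$$

***Theorem 5:*** A family of such rules is safe if and only if every member satisfies both of the following.

- (W1) The weights are constant on each biconnected component of the underlying undirected graph, with $d$ included.
- (W2) The matrix $M$ in (9) is PSD.

If (W1) holds and $M$ is PD for every member, then Theorem 4 and the strong stability in Theorem 2 apply.

*Proof:* Condition (R1) is clear. Condition (R2) holds because some link on a path from a nonempty queue to $d$ has a positive differential.

The rules are linear, with $L=WB^T$, and they are nondegenerate. In the loop-free case, take $q_i$ to be the largest number of hops on a path from $i$ to $d$. In the two-way case, take the hop distances to $d$ and perturb them slightly so that they are distinct.

By Theorem 1, safety requires $WB^T=B^TM$ for some $M$. Since $B$ has full row rank, this $M$ must be (9).

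Such an $M$ exists exactly when the terms $w_{ij}(q_i-q_j)$ have zero signed sum around every undirected cycle, for all $q$. In that sum, the coefficient of $q_k$, for a cycle node $k\ne d$, is the difference between the weights of the two cycle edges at $k$. So the sum vanishes identically exactly when all weights on the cycle agree. This is (W1).

Finally, (9) is a product of two symmetric PD matrices, so its eigenvalues are positive. If it is symmetric, it is PD. The alternative in Theorem 1 therefore reduces to (W2). A PD matrix gives a strictly monotone price map, which proves the last assertion. ∎

In particular, on a biconnected routing graph, only a single weight per destination is safe. Any nonconstant trust or cost weights, however close to equal, lose throughput for some rate set. On a fixed route there is much more freedom.

### A. Example 1: Priorities Along a Route

Consider the route $1\to2\to\dots\to n\to d$, where the link leaving $k$ has weight $w_k$. Condition (W1) holds automatically. Put $w_0=0$, $\delta_k=w_k-w_{k-1}$ for $k\le n$, and $\delta_{n+1}=0$. Then $M$ is upper triangular, with $M_{ii}=w_i$ and $M_{ik}=\delta_k$ for $k>i$.

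*1) Two hops:* Condition (W2) reads $(w_2-w_1)^2\le4w_1w_2$. The rule is therefore safe if and only if

$$3-2\sqrt2\ \le\ w_2/w_1\ \le\ 3+2\sqrt2.$$

*2) Concave increasing weights:* Let $y_k=q_1+\dots+q_k$. The identity $2q_ky_{k-1}=y_k^2-y_{k-1}^2-q_k^2$ and summation by parts give

$$2q^TMq=\sum_{k=1}^n(w_k+w_{k-1})q_k^2+\sum_{k=1}^n(\delta_k-\delta_{k+1})y_k^2.$$

Thus $M$ is PD whenever $\delta_1\ge\dots\ge\delta_n\ge0$. For example, $w_k=k$ is safe on routes of every length, although $w_{\max}/w_{\min}=n$.

*3) Inverse-distance weights:* The principal submatrix on $\{1,n\}$ shows that safety requires $\delta_n^2\le4w_1w_n$. For $w_k=1/(n+1-k)$, this fails when $n\ge17$.

The last two choices both favor links near the destination, and both have ratio $n$. The placement of the weights decides between them.

### B. Example 2: Single-Hop Rules

In a single-hop commodity, $B=I$. Let $M$ be PD with nonpositive off-diagonal entries. Then $f(q)=(Mq)^+$ satisfies (R1) and (R2) and is strictly monotone. By Theorem 2, cone schedules [7] on a fixed rate set need no symmetry assumption.

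For a nonlinear example, take $b,c\ge0$ and

$$f(q)=\big(q_1^3+b\,q_1q_2^2,\ \ q_2^3+c\,q_2q_1^2\big).$$

The Jacobian is everywhere symmetric exactly when $b=c$. It is everywhere PSD exactly when

$$(3q_1^2+bq_2^2)(3q_2^2+cq_1^2)\ge(b+c)^2q_1^2q_2^2\quad\text{for all }q>0,$$

which means $b+c\le3+\sqrt{bc}$. By Theorem 1, the rule is safe if and only if

$$b=c\qquad\text{or}\qquad b+c\le3+\sqrt{bc}.$$

The rules $(b,c)=(5,5)$ and $(1,0)$ are each safe, but the family containing both is not. The rule $(5,5+\varepsilon)$ is unsafe for every $\varepsilon>0$.

The stacked weight fields of these networks are continuous, homogeneous, and zero on empty queues. They therefore have both properties required in [12, Theorem 4.1]. Remark 1 in Appendix C shows that the instability persists with integer packets.

## VII. CONCLUSION

Among regular homogeneous max-weight rules, universal throughput optimality has exactly two sources: a potential and monotonicity. For the weighted BP of [1], on loop-free or symmetric two-way graphs, this gives a finite test for safe weights. Weights that discriminate between alternative routes fail the test, while a large class of priorities along a route passes it. The corresponding classification for a prescribed interference model, or for time-varying weights, remains open.

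## APPENDIX A
## PROOF OF LEMMA 1

Transmissions per slot are bounded, so the Arzelà–Ascoli theorem gives the subsequence and the Lipschitz limit. Fix $t$ and put $p=\Phi(q(t))$.

By (1) and (4), the vector $\mu$ chosen at a state $Q$ satisfies

$$\Phi(Q)\cdot B\mu=f(Q)\cdot\mu\ge f(Q)\cdot\nu\ge\Phi(Q)\cdot B\nu\qquad(\nu\in\mathcal S).$$

By homogeneity, $\mu\in F(\Phi(Q/n))$. Since $\mathcal S$ is finite, $F(p')\subseteq F(p)$ for all $p'$ near $p$.

Hence there is $s_0<t$ with the following property. For large $n$, every slot $\tau$ between $\lfloor ns_0\rfloor$ and $\lfloor nt\rfloor$ has $\mu(\tau)\in F(p)$, and every queue with $q_i(t)>0$ holds enough for its scheduled transmissions.

In these slots, $\tilde\mu(\tau)$ differs from $\mu(\tau)$ only on links that leave nodes with $q_i(t)=0$. On such links, $(B^Tp)_e\le f_e(q(t))=0$ by (R2). Lowering these coordinates does not lower $p\cdot B\mu$, so $\tilde\mu(\tau)\in F(p)$. Sum (2) over the slots from $\lfloor ns\rfloor$ to $\lfloor nt\rfloor-1$ and pass to the limit. Since $F(p)$ is compact and convex, (5) follows. ∎

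## APPENDIX B
## STRONG STABILITY IN THEOREM 2

Put $n=\max\{1,\lceil|Q(0)|\rceil\}$. There is $\eta\in(0,1)$ such that

$$|Q(0)|\ge1/\eta\ \text{ and }\ \max_{t\le n}|A(t)-\lambda t|\le\eta n\quad\Longrightarrow\quad Y(Q(n))\le(1-\eta)Y(Q(0)).$$

Otherwise, Lemma 1 applied to counterexamples with $\eta\to0$ gives a fluid path with $|q(0)|=1$ and $Y(q(1))\ge Y(q(0))$. This contradicts the strict decrease of $Y$.

The condition on the arrivals holds with probability tending to one as $n\to\infty$. On every sample path,

$$\max_{t\le n}\|Q(t)\|_1\le\|Q(0)\|_1+\|A(n)\|_1. \tag{10}$$

The variables $(\|A(n)\|_1/n)^2$ are uniformly integrable, and $Y$ is comparable to the norm. Hence, for a constant $C_0$ and all initial states,

$$\mathbb E\,Y(Q(n))^2\le(1-\eta)Y(Q(0))^2+C_0.$$

Iterate this at the stopping times $\tau_0=0$ and $\tau_{k+1}=\tau_k+\max\{1,\lceil|Q(\tau_k)|\rceil\}$. We obtain $\sup_k\mathbb E|Q(\tau_k)|^2<\infty$. By (10), the expected sum of $|Q(t)|$ over $\tau_k\le t<\tau_{k+1}$ is then bounded uniformly in $k$. The first $T$ such intervals cover the first $T$ slots, which proves strong stability. ∎

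## APPENDIX C
## PROOF OF THEOREM 3 b)

Suppose b) fails. Then some rule has an asymmetric Jacobian $J_1$ at a point $q^1$ of its draining cone. Some rule, possibly the same one, has a Jacobian $J_2$ that is not PSD at a point $q^2$ of its draining cone. We construct a divergent network.

*Step 1: A planar oscillator.* Let

$$\Gamma=\begin{pmatrix}-1&2\\-2&1\end{pmatrix},\qquad P_1=\operatorname{diag}(2,1),\qquad P_2=\operatorname{diag}(1,2),$$

$$h(z)=\tfrac12z^TP_1z+\tfrac14(z^TP_2z)^2,$$

$$b(z)=-\Gamma\nabla h(z)=-\Gamma P_1z-(z^TP_2z)\,\Gamma P_2z.$$

The matrices $-\Gamma P_1$ and $-\Gamma P_2$ both have determinant $6$, and their traces are $1$ and $-1$. So the eigenvalues of the first have positive real parts, and those of the second have negative real parts. By Lyapunov's matrix theorem, there are positive definite quadratic forms $\varphi_1,\varphi_2$ with

$$\nabla\varphi_1(z)\cdot(-\Gamma P_1z)=|z|^2,\qquad \nabla\varphi_2(z)\cdot(-\Gamma P_2z)=-|z|^2.$$

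Thus $\nabla\varphi_1\cdot b>0$ for small $z\ne0$, and $\nabla\varphi_2\cdot b<0$ for large $z$. For small $r_1>0$ and large $r_2$, the field $b$ points strictly inward on both boundary curves of the compact ring

$$\mathcal R=\{z:\varphi_1(z)\ge r_1,\ \varphi_2(z)\le r_2\}.$$

By compactness, there is $\eta>0$ such that

$$z\in\mathcal R,\quad |v-b(z)|\le\eta,\quad 0\le\tau\le\eta\quad\Longrightarrow\quad z+\tau v\in\mathcal R. \tag{11}$$

Indeed, for small $\eta$, the direction $v$ points strictly inward at any boundary point met by this segment.

Let $h_0=\min_{\mathcal R}h>0$. For $\zeta\in\mathcal R$, define

$$g_\zeta=\nabla h(\zeta),\qquad c_\zeta=\zeta\cdot g_\zeta-h(\zeta)\ge h_0,\qquad \ell_\zeta(z)=g_\zeta\cdot z-c_\zeta.$$

The function $\ell_\zeta$ is the tangent plane of $h$ at $\zeta$. Since $\nabla^2h\succeq I$, there is $C$ such that

$$\tfrac12|z-\zeta|^2\le h(z)-\ell_\zeta(z)\le C|z-\zeta|^2\qquad(z,\zeta\in\mathcal R). \tag{12}$$

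Choose $\delta>0$ so small that $(C+2)\delta^2<h_0$, and that $|b(z)-b(\zeta)|\le\eta/2$ whenever $z,\zeta\in\mathcal R$ and $|z-\zeta|^2\le2(C+2)\delta^2$. Let $\mathcal N\subset\mathcal R$ be a finite $\delta$-net.

*Step 2: Embedding the plane.* Take two commodities with the first rule and four with the second, on disjoint links. Put

$$\bar q=(q^1,q^1,q^2,q^2,q^2,q^2),\qquad \bar p=\Phi(\bar q)>0.$$

Rescale $q^1$ and $q^2$ by a common factor so that $\bar p\cdot\bar q=1$. This only multiplies $J_1$ and $J_2$ by a positive constant. Let $J$ be the block-diagonal Jacobian of $\Phi$ at $\bar q$.

Since $J_1$ is asymmetric, there are vectors $u,u'$ with $u^TJ_1u'-u'^TJ_1u=4$. Let $Z_1$ have columns $u,u'$. Then $\Gamma-Z_1^TJ_1Z_1$ is symmetric, so it equals $\sigma_2\omega_2\omega_2^T+\sigma_3\omega_3\omega_3^T$ for some real $\sigma_k$ and $\omega_k\in\mathbb R^2$.

The quadratic form of $J_2$ takes a negative value. By Euler's identity, its value at $q^2$ is $\alpha\,q^2\cdot\Phi(q^2)>0$. It therefore takes every real value. For $k=2,3$, choose $u_k$ with $u_k^TJ_2u_k=\sigma_k$, and put $Z_k=u_k\omega_k^T$.

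Let $Z$ be the vertical stack of $Z_1,-Z_1,Z_2,-Z_2,Z_3,-Z_3$, divided by $\sqrt2$. Then

$$Z^TJZ=\Gamma,\qquad Z^T\bar p=0. \tag{13}$$

*Step 3: The rate set.* From each node, fix a path to its destination whose links have positive weight at $\bar q$. Let $\Pi$ have the indicator vectors of these paths as columns. Then $B\Pi=I$. By part a), $\Pi^Tf=\Phi$ near $\bar q$, and hence on a cone around $\bar q$.

For $\theta\in(0,1]$ and $\zeta\in\mathcal N$, let

$$v_\zeta=\theta c_\zeta\bar q-Zg_\zeta.$$

Choose $\lambda=\lambda_0\mathbf 1>0$ so large that $\lambda-v_\zeta>0$ for all these $\theta$ and $\zeta$. Define

$$\mu_\zeta=\Pi(\lambda-v_\zeta),\qquad \mu_*=\Pi\lambda+\theta^2\mathbf 1.$$

Let $\mathcal S$ be generated from these vectors by setting coordinates to zero. The vector $\mu_*$ makes $\lambda$ admissible, by (3). Using $\mu_\zeta$ gives the drift $\lambda-B\mu_\zeta=v_\zeta$.

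*Step 4: The scheduler's decision.* Suppose that

$$Q=s(\bar q+\theta Z\Gamma^{-1}z)+N,\qquad s>0,\quad z\in\mathcal R,\quad |N|\le\theta^2s. \tag{14}$$

All estimates below are uniform in $s$, $z$, and $N$ as $\theta\to0$. For small $\theta$, we have $Q\ge s\bar q/2$, and the links of the fixed paths have positive weight. Also,

$$s^{-\alpha}\Phi(Q)=\bar p+\theta JZ\Gamma^{-1}z+o(\theta).$$

The scheduler maximizes the score

$$\frac{f(Q)\cdot\mu-\Phi(Q)\cdot\lambda}{\theta s^\alpha}.$$

The score of $\mu_*$ is $\theta s^{-\alpha}f(Q)\cdot\mathbf 1=O(\theta)$. By (13), the score of $\mu_\zeta$ is

$$\theta^{-1}\big(\bar p+\theta JZ\Gamma^{-1}z+o(\theta)\big)\cdot\big(Zg_\zeta-\theta c_\zeta\bar q\big)=\ell_\zeta(z)+o(1).$$

Fix $\theta$ so small that both error terms are at most $\delta^2$ in absolute value, and that $\theta^2c_\zeta|z|\le\eta/2$ for all $\zeta,z\in\mathcal R$.

By (12), some $\mu_\zeta$ scores at least $h(z)-(C+1)\delta^2>\delta^2$, so it beats $\mu_*$. Setting coordinates to zero cannot raise the score of $\mu_*$, and it strictly lowers the score of any $\mu_\zeta$ that it changes.

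The scheduler therefore chooses some $\mu_\zeta$ with $\ell_\zeta(z)\ge h(z)-(C+2)\delta^2$. By (12) and the choice of $\delta$,

$$|b(\zeta)-b(z)|\le\eta/2. \tag{15}$$

*Step 5: Linear growth.* Choose $s_0\ge1/(\theta\eta)$ so large that a state $Q\ge s_0\bar q/2$ holds enough for every schedule. Fix $z_0\in\mathcal R$ and start from $Q(0)=s_0(\bar q+\theta Z\Gamma^{-1}z_0)$.

Put $N(t)=A(t)-\lambda t$, and consider the event

$$|N(t)|\le\theta^2(s_0+\theta h_0t)\quad\text{for all }t. \tag{16}$$

Its probability tends to one as $s_0\to\infty$. We claim that, on this event, $Q(t)$ has the form (14) with $N=N(t)$ and $s\ge s_0+\theta h_0t$, for every $t$.

This holds at $t=0$. Suppose it holds at $t$, and let $\mu_\zeta$ be the chosen vector. Then $Q-N$ increases by $v_\zeta$, and

$$s(\bar q+\theta Z\Gamma^{-1}z)+v_\zeta=s'(\bar q+\theta Z\Gamma^{-1}z'),$$

where

$$s'=s+\theta c_\zeta,\qquad z'=z+\frac{b(\zeta)-\theta^2c_\zeta z}{\theta s'}.$$

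We have $s'\ge s+\theta h_0$. By (11) and (15), $z'\in\mathcal R$. Together with (16), this proves the claim at $t+1$.

Hence $Q(t)\ge(s_0+\theta h_0t)\bar q/2$ for all $t$. The network diverges at an admissible rate, a contradiction. ∎

*Remark 1:* This construction also works with integer packets. Take $\theta$ and $\lambda_0$ rational, and move each positive coordinate of $\mu_\zeta$ by at most $\theta^4$ to a positive rational value. Scores change by $O(\theta^3)$. The accumulated displacement is $O(\theta^4t)$, which can be included in $N(t)$ in (16) when $\theta$ is small. A rounding of the initial state can be included likewise.

By homogeneity, we may then multiply all rates by a common denominator. With independent Poisson arrivals, the empty network reaches the required initial state in one slot with positive probability. Its queues therefore grow linearly with positive probability even from an empty start.

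## APPENDIX D
## PROOF OF THEOREM 4

Let $U^*=U(x^*)$, and choose $\sigma>0$ with $u^TMu\ge\sigma|u|^2$ for the stacked matrix $M$. The dual function

$$D(p)=\max_{x\in\mathcal X}[U(x)-p\cdot x]+\max_{\mu\in\mathcal S}p\cdot B\mu$$

is finite and convex, and $D\ge U^*$. By strong concavity, $x(p)$ and $U(x(p))$ are continuous in $p$.

Let $x^0\in\mathcal X$ be admissible with $U(x^0)$ finite. By (6), $D(Mq)\ge U(x^0)+\epsilon\|f(q)\|_1$. Hence, by (R1) and (R2),

$$\mathcal K=\{q\ge0:D(Mq)\le D(0)+2\}$$

is compact. Let $C_1$ bound $|Mq|$ on $\mathcal K$.

Apply Lemma 1 with $n=K$ to runs that start in $K\mathcal K$. The arrivals are bounded, so their scaled sums converge along a subsequence. Put $p=Mq$. At almost every time, the limit satisfies

$$\xi:=-\dot q=B\mu-x(p)\quad\text{for some }\mu\in F(p).$$

Thus $\xi$ is a subgradient of $D$ at $p$. The function $D(p(t))$ is Lipschitz, and almost everywhere

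$$\frac{d}{dt}D(p(t))=\xi\cdot\dot p=-\xi^TM\xi\le-\sigma|\xi|^2.$$

The path therefore stays in $\mathcal K$, and $\int_0^T|\xi|^2\,dt\le C_2:=(D(0)+2-U^*)/\sigma$. Moreover,

$$D(p)-D(0)\le p\cdot\xi\le C_1|\xi|,\qquad U(x(p))=D(p)-p\cdot\xi\ge U^*-C_1|\xi|.$$

Fix $\eta\in(0,1)$, and choose an integer $T$ with $C_1\sqrt{C_2/T}\le\eta$. Average both inequalities over $[0,T]$, using the Cauchy–Schwarz inequality and the fact that $D(p(t))$ is nonincreasing. We find that $D(p(T))\le D(0)+1$, and that the average utility is at least $U^*-\eta$.

Consequently, for all large $K$, every block of $KT$ slots that starts with $Q/K\in\mathcal K$ has three properties:

- $Q/K$ stays within distance one of $\mathcal K$;
- the block ends with $Q/K\in\mathcal K$;
- its average utility is at least $U^*-2\eta$.

Otherwise, a sequence of violating blocks would have a fluid limit that contradicts the preceding bounds. Induction over blocks, starting from $Q(0)=0$, proves the backlog bound.

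Let $\bar a_n$ be the average of $a(t)$ over the first $n$ slots. Since the queues are bounded, every limit point $\bar a$ lies in $\mathcal X\cap\Lambda$. Strong concavity and the optimality of $x^*$ give

$$U(\bar a)\le U^*-\frac m2|\bar a-x^*|^2,$$

$$\frac1n\sum_{t<n}U(a(t))\le U(\bar a_n)-\frac m{2n}\sum_{t<n}|a(t)-\bar a_n|^2.$$

The left side of the second inequality has lower limit at least $U^*-2\eta$. Combining the two inequalities and using upper semicontinuity, we obtain

$$\limsup_{n\to\infty}\frac1n\sum_{t<n}|a(t)-x^*|^2\le\frac{4\eta}m.$$

Since $\eta$ was arbitrary, the theorem follows. ∎
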